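# Linear-Quadratic Zero-Sum Stochastic Differential Game with Different Observations and Observed Controls: Linear Feedback Laws and a Riccati Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-horizon linear-quadratic (LQ) zero-sum stochastic differential game in which the players have different observation equations, observe both controls, and may randomize privately. As Yu and Yue do for a common observation, we assume a sign condition on the control weight and solvability of the game Riccati equation. For arbitrary, possibly degenerate, linear observations, the value is a limit of values of deterministic finite-dimensional games. Each player secures it up to $O(\delta)$ by a Gaussian-randomized linear law with sampling step $\delta$. If one player knows the other's observation, and that observation has nondegenerate noise, the value is given by a convex program over a Riccati inequality. The less informed player then has $\varepsilon$-optimal laws driven by a filter of the state dimension. A duopoly problem is solved in closed form. It shows that exact saddle points need not exist among the admissible laws.

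## 1. Introduction

In a zero-sum stochastic differential game, a player's decision must respond to what the opponent does. For LQ games, Yu [21] constructed such responses in feedback form from a Riccati equation. Yu and Yue [22] extended the construction to partial observation. Their main theorem gives a saddle point consisting of an explicit law, which reads the opponent's current control, and an implicit law, which reacts through the filtered state. It requires one observation equation shared by the players, with an invertible noise coefficient. The case of different observation equations is left open there.

This paper treats that case. Player 1 maximizes and Player 2 minimizes

$$
\begin{aligned}
J(u)=\frac12\mathbb E\Big\{&\langle Gx^u(T),x^u(T)\rangle+2\langle g,x^u(T)\rangle\\
&+\int_0^T\big[\langle Qx^u,x^u\rangle+2\langle Sx^u,u\rangle+\langle Ru,u\rangle+2\langle q,x^u\rangle+2\langle\rho,u\rangle\big]dt\Big\},
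\end{aligned}\tag{1}
$$

where $u=(u_1,u_2)$. The state equation is

$$
dx^u=(Ax^u+Bu+b)\,dt+C\,dW,\qquad x^u(0)=a,\tag{2}
$$

and Player $i$ observes

$$
dy_i^u=(H_ix^u+h_i)\,dt+K_i\,dW,\qquad y_i^u(0)=0 .\tag{3}
$$

The filter in [22] is driven by both controls, and we too let the players observe the controls. This creates the main difficulty. A player who acts on private information reveals it, while an opponent who trusts that action can be misled.

Three lines of earlier work bear on the problem.

The first concerns LQ games with private observations and hidden controls. It goes back to Willman [20] and Bagchi and Olsder [3]. Recently Babichenko [2] and Guan, Shames and Summers [12] described equilibria by fixed-point or forward-backward equations. In those models a control is seen only through noise. Hambly, Xu and Yang [13] correct a discrete-time filter by the opponent's observed actions, assuming linear policies.

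The second concerns incomplete information with observed actions. The reduction of a game to a choice of what to reveal is due to Aumann and Maschler [1], and Mertens and Zamir [16] treated two informed players. Continuous-time versions are given in [5, 6, 9, 17]. Closest to our model, Gensbittel and Rainer [10] let one player observe a Brownian motion. For bounded payoffs, they express the limit value of discretized games as an optimization over measure-valued processes. LQ games with a privately known payoff type are studied by Hexner [14] and by Ghimire, Xu and Ren [11].

The third is Gaussian persuasion. From Tamura [19] and Sayin, Akyol and Başar [18] we take the idea of optimizing over posterior covariances and realizing them by linear signals plus noise. In those works the sender commits to a signal that the receiver can trust.

We reduce (1)–(3) to a contest in estimating one Gaussian vector. We then show that neither player gains from non-Gaussian or history-dependent revelation. Under the sign and Riccati hypotheses of [22], recalled in Section 4, the contributions are the following.

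- For arbitrary $H_i,K_i$, the value is computed by deterministic games between increasing matrix functions. Sampled linear laws with Gaussian randomization secure it up to an explicit $O(\delta)$ error against all admissible laws (Theorem 6.3). For a common observation we recover the exact saddle point of [22], with no invertibility assumption (Proposition 4.2).
- For nested observations, the coarser one having nondegenerate noise, the value is given by two convex programs in matrix functions with no duality gap. Nearly optimal dual points give $\varepsilon$-optimal $n$-dimensional filters (Theorem 7.4). A Lyapunov equation tests whether the value of [22] survives when one player is better informed (Corollary 7.5).
- A duopoly with private information on both sides has a closed-form value. A special case has no saddle point, so $\varepsilon$ cannot be removed from Theorem 6.3 or Theorem 7.4.

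Sections 2 and 3 give the notation and the formulation. Section 4 completes the square, and Section 5 studies the deterministic games. Section 6 treats general observations and Section 7 nested ones. Section 8 contains the application, and Section 9 concludes.

## 2. Spaces

Let $\mathbb S^n$ be the space of symmetric matrices, ordered by $\preceq$. We write $\gg0$ and $\ll0$ for definiteness that is uniform in time, and $\dagger$ for the Moore–Penrose inverse. The norm $\|\cdot\|_\infty$ is the essential supremum of the operator norm.

The probability space carries a $d$-dimensional Brownian motion $W$ and two sequences $\zeta^1,\zeta^2$ of standard normal variables, all independent. All $\sigma$-fields are completed. We use the following spaces.

- $\mathcal H\subset L^2(\Omega)$ consists of the Wiener integrals of deterministic square-integrable functions.
- $\mathcal N^i$ is the closed span of $\zeta^i$.
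- $\mathscr U=L^2(0,T;\mathbb R^{k_1+k_2})$, and $\|u\|_t$ is the norm of $u$ in $L^2(0,t)$.

For a closed subspace $\mathcal M$ of $\mathcal H\oplus\mathcal N^1\oplus\mathcal N^2$, let $\mathcal M^n$ be the set of vectors with $n$ components in $\mathcal M$. Within this Gaussian space, conditioning on $\mathcal M$ is orthogonal projection, and orthogonality is independence.

We need a standard form of the minimax theorem (cf. Fan [8]).

**Lemma 2.1.** *Let $\mathcal X$ be a nonempty closed convex subset of a Hilbert space, and let $\mathcal Y$ be a convex set. Let $\ell:\mathcal X\times\mathcal Y\to\mathbb R$ be continuous and affine in $x$, and convex in $y$. Suppose that the superlevel sets of $\ell(\cdot,y_0)$ are bounded for some $y_0$. If $c>\sup_x\inf_y\ell$, then some $y$ satisfies $\ell(x,y)\le c$ for all $x\in\mathcal X$.*

*Proof.* The weakly closed sets $\{x:\ell(x,y)\ge c\}$ have empty intersection, and one of them is weakly compact. Hence finitely many, indexed by $y_0,\dots,y_l$, have empty intersection. Separate the convex set $\{(\ell(x,y_j)-c)_j:x\in\mathcal X\}$ from the nonnegative orthant. This gives convex weights with $\sum_j\lambda_j\ell(x,y_j)\le c$ for all $x$. Take $y=\sum_j\lambda_jy_j$. ∎

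## 3. Problem formulation

The state, the controls and the observations have dimensions $n$, $k_i$ and $d_i$. We allow $d_i=0$, meaning no observation. All coefficients are deterministic. The functions $A,B,C,Q,S,R,H_i,K_i$ are bounded and measurable, $b,q,h_i$ are integrable, and $\rho$ is square integrable. The matrices $G,Q,R$ are symmetric, and $R$ has blocks $R_{11},R_{21}^\top,R_{21},R_{22}$.

Let $\dot\Psi=A\Psi$, $\Psi(0)=I$, and define

$$
\dot{\bar x}^u=A\bar x^u+Bu+b,\quad \bar x^u(0)=a,\qquad
\theta_t=\int_0^t\Psi^{-1}C\,dW,\quad \theta=\theta_T .
$$

Then $x^u=\bar x^u+\tilde x$, where $\tilde x(t)=\Psi(t)\theta_t$. The process

$$
\tilde y_i(t)=y_i^u(t)-\int_0^t(H_i\bar x^u+h_i)\,ds=\int_0^tH_i\tilde x\,ds+\int_0^tK_i\,dW
$$

does not depend on $u$. Given the past controls, observing $y_i^u$ is equivalent to observing $\tilde y_i$.

Let $\mathcal H_t^i$ be the closed span of the components of $\tilde y_i(s)$, $s\le t$. Put

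$$
\mathcal F_t^i=\sigma(\mathcal H^i_t\oplus\mathcal N^i),\qquad X_i(t)=\operatorname{Cov}(\tilde x(t)\mid\mathcal H_t^i).
$$

**Definition 3.1.** An *implicit law* of Player $i$ is a map $\alpha_i:\Omega\times\mathscr U\to L^2(0,T;\mathbb R^{k_i})$ with the following properties, for some constant $\lambda$, some $\chi\in L^2(\Omega)$ and some deterministic finite partition $(s_j)$ of $[0,T]$.

(a) For each $t$, the restriction of $\alpha_i(\omega,u)$ to $[0,t]$ is an $\mathcal F^i_t\otimes\text{Borel}$ measurable function of $(\omega,u|_{[0,t]})$.

(b) $\|\alpha_i(\omega,u)\|_T\le\chi(\omega)+\lambda\|u\|_T$.

(c) If $u=u'$ on $[0,s_j]$, then for almost every $t\in[s_j,s_{j+1}]$,
$$
|\alpha_i(\omega,u)(t)-\alpha_i(\omega,u')(t)|\le\lambda\|u-u'\|_t .
$$

For an *explicit law*, we add $\lambda|u_{3-i}(t)-u'_{3-i}(t)|$ to the right side in (c).

These classes contain all square-integrable $\mathbb F^i$-progressive controls and the uniformly Lipschitz feedback laws of [22]. They also contain all measurable strategies of linear growth that react to the controls with a delay. No continuity in the observations is required.

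**Lemma 3.2.** *Let $\alpha_1$ be explicit and $\alpha_2$ implicit. The equations $u_i=\alpha_i(\omega,u)$ have a unique solution, and $\mathbb E\|u\|_T^2<\infty$. If $\alpha_i$ satisfies (a) for a filtration $\mathbb G^i\subset\mathbb F^i$, then $u$ is adapted to $\mathbb G^1\vee\mathbb G^2$.*

*Proof.* Take a common refinement of the partitions, and suppose that $u$ is known on $[0,s_j]$. Its continuations that solve the equations on $[0,s_{j+1}]$ are the fixed points of
$$
\mathcal Tu=\big(\alpha_1(u_1,\alpha_2(u)),\alpha_2(u)\big).
$$
By (c), $|\mathcal Tu-\mathcal Tu'|(t)\le\lambda'\|u-u'\|_t$ for a constant $\lambda'$. So $\mathcal T$ is a contraction in $L^2(e^{-\beta t}dt)$ when $\beta>\lambda'^2$. The iterates starting from the zero continuation are adapted by (a). The distance from the starting point to their limit is at most a constant times the first step, which is square integrable by (b). ∎

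We write $J(\alpha_1,\alpha_2)$ for the payoff of this outcome.

**Definition 3.3.** Let $\alpha_1$ range over explicit laws and $\alpha_2$ over implicit laws. The game has *value* $V$ if
$$
\sup_{\alpha_1}\inf_{\alpha_2}J=\inf_{\alpha_2}\sup_{\alpha_1}J=V.
$$
A law $\alpha_1$ is *$\varepsilon$-optimal* if $\inf_{\alpha_2}J\ge V-\varepsilon$. A law $\alpha_2$ is $\varepsilon$-optimal if $\sup_{\alpha_1}J\le V+\varepsilon$. A *saddle point* is a pair of $0$-optimal laws.

**Problem (LQG-D).** Determine $V$ and find $\varepsilon$-optimal linear laws.

## 4. Completion of squares and separation

The next two hypotheses are Condition (I) and Assumption (H3) of [22]. They are in force unless stated otherwise.

**Condition (I).** $R_{11}\ll0$ and $\widehat R:=R_{22}-R_{21}R_{11}^{-1}R_{21}^\top\gg0$.

**Assumption (H).** With $\Theta=B^\top P+S$, the following equation has a bounded symmetric solution on $[0,T]$:
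$$
-\dot P=PA+A^\top P+Q-\Theta^\top R^{-1}\Theta,\qquad P(T)=G.
$$

Put $\nu=B^\top p+\rho$, where $-\dot p=A^\top p+Pb+q-\Theta^\top R^{-1}\nu$ and $p(T)=g$. Split $\Theta$ and $\nu$ according to the players. The feedback maps of [22] are

$$
\begin{aligned}
\varphi_1(t,z,u_2)&=-R_{11}^{-1}(R_{21}^\top u_2+\Theta_1z+\nu_1),\\
\psi_2(t,z)&=-\widehat R^{-1}\big[\Theta_2z+\nu_2-R_{21}R_{11}^{-1}(\Theta_1z+\nu_1)\big].
\end{aligned}
$$

Define the residuals
$$
w_1(z,u)=(-R_{11})^{1/2}[u_1-\varphi_1(t,z,u_2)],\qquad w_2(z,u)=\widehat R^{1/2}[u_2-\psi_2(t,z)].
$$
We say that Player $i$ *acts on the estimate $z$* if $u_i$ is chosen so that $w_i(z,u)=0$.

We have $w_i(z+e,u)=w_i(z,u)-D_ie$, where
$$
D_1=(-R_{11})^{-1/2}\Theta_1,\qquad D_2=-\widehat R^{-1/2}(\Theta_2-R_{21}R_{11}^{-1}\Theta_1).
$$
Set
$$
M=\Theta^\top R^{-1}\Theta=D_2^\top D_2-D_1^\top D_1,\qquad F_i=D_i\Psi,\qquad\Lambda=\Psi^\top M\Psi,
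$$
and introduce the constants
$$
\begin{aligned}
\Gamma_0&=\langle P(0)a,a\rangle+2\langle p(0),a\rangle+\int_0^T\big[2\langle p,b\rangle+\operatorname{tr}(C^\top PC)-\langle R^{-1}\nu,\nu\rangle\big]dt,\\
\Gamma_1&=\Gamma_0-\int_0^T\operatorname{tr}\big(\Lambda\operatorname{Cov}(\theta-\theta_t)\big)dt .
\end{aligned}
$$

**Lemma 4.1.** *For every outcome $u$, with $v_i=w_i(\bar x^u,u)$,*
$$
2J(u)=\Gamma_0+\mathbb E\int_0^T\big(|w_2(x^u,u)|^2-|w_1(x^u,u)|^2\big)dt\tag{4}
$$
*and*
$$
2J(u)=\Gamma_1+\mathbb E\int_0^T\big(|v_2-F_2\theta|^2-|v_1-F_1\theta|^2\big)dt.\tag{5}
$$

*Proof.* Itô's formula for $\langle Px^u,x^u\rangle+2\langle p,x^u\rangle$ gives
$$
2J=\Gamma_0+\mathbb E\int_0^T\langle R\xi,\xi\rangle dt,\qquad \xi=u+R^{-1}(\Theta x^u+\nu).
$$
Block diagonalization of $R$, as in [22], yields (4). Next, $w_i(x^u,u)=v_i-F_i\theta_t$. The vector $\theta-\theta_t$ is centered and independent of $(v_i(t),\theta_t)$, which gives (5). ∎

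Exchanging the players in (4) and (5) only changes the sign of the integral. This is the symmetry used below.

If a closed subspace $\mathcal M$ is orthogonal to the increments of $W$ after $t$, then
$$
\operatorname{Cov}(\theta\mid\mathcal M)=\Psi(t)^{-1}\operatorname{Cov}(\tilde x(t)\mid\mathcal M)\Psi(t)^{-\top}+\operatorname{Cov}(\theta-\theta_t).\tag{6}
$$

**Proposition 4.2.** *Suppose that $\mathcal H^1_t=\mathcal H^2_t$ for all $t$. The laws acting on $\widehat x^u(t)=\bar x^u(t)+\mathbb E[\tilde x(t)\mid\mathcal H_t^2]$ form a saddle point, and*
$$
2V=\Gamma_0+\int_0^T\operatorname{tr}(MX_2)\,dt.
$$

*Proof.* The error $x^u(t)-\widehat x^u(t)$ is centered and independent of $\mathcal F_t^1\vee\mathcal F_t^2$. So (4) becomes
$$
2J=\Gamma_0+\int_0^T\operatorname{tr}(MX_2)\,dt+\mathbb E\int_0^T\big(|w_2(\widehat x^u,u)|^2-|w_1(\widehat x^u,u)|^2\big)dt .
$$
Each of the two laws makes its own square vanish. ∎

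This contains the saddle-point inequalities of [22, Theorem 5.2], with no assumption on $K_i$.

## 5. A deterministic game of precision operators

An operator $\mathsf S$ on $\mathcal H$ is the *error operator* of a closed subspace $\mathcal M$ if it is self-adjoint and $\operatorname{Var}(f\mid\mathcal M)=\langle\mathsf Sf,f\rangle$ for all $f\in\mathcal H$. Let $[\mathsf S]$ be the matrix of this bilinear form on the components of $\theta$.

For $0\preceq\mathsf S\preceq I$ and $\Delta=\mathsf T\mathsf T^*$ with $\mathsf T:\mathbb R^l\to\mathcal H$, define the Kalman update
$$
\mathsf S*\Delta=\mathsf S(I+\Delta\mathsf S)^{-1}=\mathsf S-\mathsf S\mathsf T(I+\mathsf T^*\mathsf S\mathsf T)^{-1}\mathsf T^*\mathsf S.\tag{7}
$$
It equals $(\mathsf S^{-1}+\Delta)^{-1}$ when $\mathsf S$ is invertible. Moreover,
$$
\langle(\mathsf S*\Delta)f,f\rangle=\min_{\lambda\in\mathbb R^l}\big\{\langle\mathsf S(f-\mathsf T\lambda),f-\mathsf T\lambda\rangle+|\lambda|^2\big\}.\tag{8}
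$$

**Lemma 5.1.** *(a) The map $\mathsf S\mapsto\mathsf S*\Delta$ is concave. It is sequentially continuous in the weak operator topology.*

*(b) Let $\mathcal M\subset\mathcal H\oplus\mathcal N^2$ have error operator $\mathsf S$. Let $m=\xi+\eta$, where $\xi\in\mathcal H^l$ and $\eta\in(\mathcal N^1)^l$ has nonsingular covariance. Define the precision $\Delta$ of $m$ by*
$$
\langle\Delta f,f\rangle=\max_\lambda\big\{2\mathbb E[f\lambda^\top\xi]-\mathbb E(\lambda^\top\eta)^2\big\}.\tag{9}
$$
*Then $\mathcal M+\operatorname{span}(m)$ has error operator $\mathsf S*\Delta$.*

*Proof.* (a) Formula (8) is a minimum of affine functions of $\mathsf S$. Under weak operator convergence, the finite-dimensional objects $\mathsf T^*\mathsf Sf$ and $\mathsf T^*\mathsf S\mathsf T$ in (7) converge.

(b) After an invertible linear change of $m$, we may assume that $\operatorname{Cov}\eta=I$. Then $\Delta=\mathsf T\mathsf T^*$ with $\mathsf T\lambda=\lambda^\top\xi$. The expression minimized in (8) is the squared distance from $f-\lambda^\top m$ to $\mathcal M$. ∎

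For an integer $r\ge1$, divide $[0,T)$ into $2^r$ equal half-open intervals. Let $\mathcal E_r^i(t)$ be the span of the components of $\tilde y_i$ at the grid points up to $t$. Let $\mathsf P^i_r(t)$ be the projection onto it. By mean-square continuity, $\bigcup_r\mathcal E_r^i(t)$ is dense in $\mathcal H^i_t$.

Let $\mathscr D_r^i$ consist of the nondecreasing operator functions $\Delta(\cdot)$ that are constant on the grid intervals and satisfy
$$
0\preceq\Delta(t)\preceq r\,\mathsf P_r^i(t).
$$
This is a compact convex set of finite dimension. Player 1 maximizes and Player 2 minimizes
$$
\Phi(\Delta^1,\Delta^2)=\int_0^T\operatorname{tr}\Big(\Lambda(t)\big[(I+\Delta^1(t)+\Delta^2(t))^{-1}\big]\Big)dt.\tag{10}
$$

The function $\Phi$ need not be concave-convex. Each player's problem does become convex in coordinates that depend on the opponent's choice. As in Debreu [7], this suffices for a fixed-point argument.

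**Lemma 5.2.** *The function $\Phi$ has a saddle point $(\Delta^1_r,\Delta^2_r)$ on $\mathscr D_r^1\times\mathscr D_r^2$.*

*Proof.* Work on the finite-dimensional span of $\theta$, $\mathcal E_r^1(T)$ and $\mathcal E_r^2(T)$. Index the grid intervals by $j$ and put
$$
\mathsf X_j=(I+\Delta_j^1+\Delta_j^2)^{-1},\qquad \mathsf X_{-1}=I,\qquad\Delta^i_{-1}=0.
$$
Fix $\Delta^2$. The map $\Delta^1\mapsto\mathsf X$ is a bijection from $\mathscr D_r^1$ onto the set of sequences satisfying
$$
(I+r\mathsf P^1_{r,j}+\Delta_j^2)^{-1}\preceq\mathsf X_j\preceq\mathsf X_{j-1}*(\Delta_j^2-\Delta_{j-1}^2).
$$
This set is convex by Lemma 5.1(a), and $\Phi$ is linear in $\mathsf X$.

For $\epsilon>0$, the function $\Phi-\epsilon\sum_j\operatorname{tr}\mathsf X_j^2$ therefore has a unique maximizer $\Delta^1$. By compactness and uniqueness, this maximizer depends continuously on $\Delta^2$. Likewise, $\Phi+\epsilon\sum_j\operatorname{tr}\mathsf X_j^2$ has a unique minimizer $\Delta^2$, continuous in $\Delta^1$.

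Brouwer's theorem gives a fixed point of this pair of maps. Since $0\preceq\mathsf X_j\preceq I$, every cluster point of these fixed points as $\epsilon\to0$ is a saddle point of $\Phi$. ∎

Write $\gamma_r=\Phi(\Delta^1_r,\Delta^2_r)$. To pass to the limit in $r$, we use a finite form of Naimark's dilation.

**Lemma 5.3.** *Let $I\succeq\mathsf S_0\succeq\dots\succeq\mathsf S_{N-1}\succeq0$ and $t_0<\dots<t_{N-1}$. Suppose that $\mathsf S_j=I$ on $\mathcal H\ominus\mathcal H^2_{t_j}$. Then there are increasing closed subspaces $\mathcal M_j\subset\mathcal H^2_{t_j}\oplus\mathcal N^2$ with error operators $\mathsf S_j$.*

*Proof.* Put $\mathsf S_{-1}=I$ and $\mathsf S_N=0$. The map
$$
\mathsf Uf=\big((\mathsf S_{j-1}-\mathsf S_j)^{1/2}f\big)_{j=0}^N
$$
is an isometry from $\mathcal H$ into $\mathcal H^{N+1}$. Choose a linear isometry $\iota:\mathcal H^{N+1}\to\mathcal H\oplus\mathcal N^2$ that inverts $\mathsf U$ on its range and maps $(\mathsf U\mathcal H)^\perp$ into $\mathcal N^2$. Set $\mathcal M_j=\iota(\mathcal H^{j+1}\times\{0\})$.

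The projection of $f\in\mathcal H$ onto $\mathcal M_j$ has squared norm $\langle(I-\mathsf S_j)f,f\rangle$. This identifies the error operator. It also shows that $\mathcal M_j$ is orthogonal to $\mathcal H\ominus\mathcal H^2_{t_j}$. ∎

## 6. Linear laws and the value

### 6.1. What a player can secure with given information

Let $N$ be a power of two. Put $\delta=T/N$, $t_j=j\delta$, $I_j=[t_j,t_{j+1})$, and
$$
\mathsf G^i_j=\int_{I_j}F_i^\top F_i\,dt,\qquad\Lambda_j=\mathsf G^2_j-\mathsf G_j^1,\qquad c_i=\|F_i\|_\infty^2\,\mathbb E|\theta|^2 .
$$

**Definition 6.1.** Under a *sampled linear law*, Player $i$ acts on the estimate $\bar x^u(t)+\Psi(t)\vartheta_j$ for $t\in I_j$, where
$$
\vartheta_j=\mu_j+\sum_{l<j}\kappa_{jl}\int_{I_l}F_{3-i}^\top v_{3-i}\,dt .\tag{11}
$$
Here $\mu_j\in(\mathcal H^i_{t_j}\oplus\mathcal N^i)^n$, and the $\kappa_{jl}$ are deterministic matrices.

Such a law is explicit for Player 1 and implicit for Player 2. It gives $v_i=F_i\vartheta_j$ on $I_j$, and it uses at most $nN$ private Gaussian variables.

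A *disclosure* of Player 2 is an increasing sequence of closed subspaces $\mathcal M_j\subset\mathcal H^2_{t_j}\oplus\mathcal N^2$, $0\le j\le N$. It represents the information that Player 2 is willing to use, and hence to give away. Put
$$
\mathcal K_j=\overline{\mathcal H^1_{t_j}+\mathcal M_j}.
$$
A *reply* is a Gaussian vector $m=(m_1,\dots,m_N)$ with $m_j\in(\mathcal K_j\oplus\mathcal N^1)^n$. Define
$$
\Sigma_j(m)=\operatorname{Cov}(\theta\mid\mathcal M_j,m_1,\dots,m_j),\qquad
\gamma^+(\mathcal M)=\sup_m\sum_{j<N}\operatorname{tr}(\Lambda_j\Sigma_j(m)).
$$
For a disclosure of Player 1, define replies symmetrically, and let $\gamma^-(\mathcal M)$ be the infimum of the same sum.

**Proposition 6.2.** *For every disclosure $\mathcal M$ of Player 2 and every $\epsilon>0$, there is a sampled linear law $\alpha_2$ with*
$$
\sup_{\alpha_1}2J\le\Gamma_1+\gamma^+(\mathcal M)+c_1\delta+\epsilon .
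$$
*Symmetrically, a disclosure of Player 1 yields a sampled linear law with $\inf_{\alpha_2}2J\ge\Gamma_1+\gamma^-(\mathcal M)-c_2\delta-\epsilon$.*

*Proof.* We prove the first assertion in three steps.

(i) *Reduction to second moments.* Put
$$
m_{j+1}=\big((\mathsf G_j^1)^\dagger\big)^{1/2}\int_{I_j}F_1^\top v_1\,dt.
$$
Consider the laws of the form (11) given by
$$
\vartheta_j=\mu_j+\sum_{1\le l\le j}\kappa'_{jl}m_l,\qquad\mu_j\in\mathcal M_j^n.
$$
Their parameters $y=(\mu,\kappa')$ form a vector space $\mathcal Y$.

Fix $y$ and any law of Player 1. Projection onto the span of the columns of $F_1$ in $L^2(I_j)$ gives
$$
\int_{I_j}|v_1-F_1\theta|^2dt\ge|m_{j+1}-(\mathsf G_j^1)^{1/2}\theta|^2 .
$$
Hence, by (5),
$$
2J-\Gamma_1\le\sum_{j<N}\mathbb E\Big[|(\mathsf G_j^2)^{1/2}(\vartheta_j-\theta)|^2-|m_{j+1}-(\mathsf G_j^1)^{1/2}\theta|^2\Big].\tag{12}
$$

The vector $m$ need not be Gaussian. Let $\hat m$ be its componentwise projection in $L^2(\Omega)$ onto $\mathcal H\oplus\mathcal N^2$. By Lemma 3.2, $m_j$ is measurable with respect to $\sigma(\mathcal K_j\oplus\mathcal N^1)$. It is therefore independent of $(\mathcal H\oplus\mathcal N^2)\ominus\mathcal K_j$, and so $\hat m_j\in\mathcal K_j^n$. Thus $x=(\hat m,\mathbb E[mm^\top])$ belongs to the closed convex set
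$$
\mathcal X=\big\{(\hat m,\mathsf Z):\ \hat m_j\in\mathcal K_j^n,\ \ \mathsf Z\in\mathbb S^{nN},\ \ \mathsf Z\succeq\mathbb E[\hat m\hat m^\top]\big\}.
$$

The components of $\theta$ and $\mu$ lie in $\mathcal H\oplus\mathcal N^2$. Expanding the squares therefore shows that the right side of (12) is a function $\ell(x,y)$, continuous and affine in $x$.

(ii) *The bound for fixed $x$.* Every $x\in\mathcal X$ is realized by a reply $m=\hat m+\eta$, where $\eta\in(\mathcal N^1)^{nN}$ has covariance $\mathsf Z-\mathbb E[\hat m\hat m^\top]$. Evaluating the right side of (12) at this reply shows that $\ell(x,\cdot)$ is convex.

Since the reply is Gaussian, some $y\in\mathcal Y$ gives $\vartheta_j=\mathbb E[\theta\mid\mathcal M_j,m_1,\dots,m_j]$ for every $j$. For that $y$, with $\Sigma_j=\Sigma_j(m)$,
$$
\begin{aligned}
\ell(x,y)&\le\sum_{j<N}\big[\operatorname{tr}(\mathsf G_j^2\Sigma_j)-\operatorname{tr}(\mathsf G_j^1\Sigma_{j+1})\big]\\
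&=\sum_{j<N}\operatorname{tr}(\Lambda_j\Sigma_j)+\sum_{j<N}\operatorname{tr}\big(\mathsf G_j^1(\Sigma_j-\Sigma_{j+1})\big)\le\gamma^+(\mathcal M)+c_1\delta .
\end{aligned}
$$
The last inequality holds because the $\Sigma_j$ decrease and $\mathsf G_j^1\preceq\delta\|F_1\|_\infty^2I$.

(iii) *One law for all $x$.* Write $\|\hat m\|^2=\mathbb E|\hat m|^2\le\operatorname{tr}\mathsf Z$. For some constant $c$,
$$
\ell(x,0)\le c(1+\|\hat m\|)-\operatorname{tr}\mathsf Z.
$$
So the superlevel sets of $\ell(\cdot,0)$ are bounded. Lemma 2.1 gives one $y$ with $\ell(x,y)\le\gamma^+(\mathcal M)+c_1\delta+\epsilon$ on all of $\mathcal X$. Now apply (12). ∎

### 6.2. Arbitrary observation equations

**Theorem 6.3.** *Let Condition (I) and Assumption (H) hold, and let $H_i,K_i$ be arbitrary bounded coefficients. Then the values $\gamma_r$ of the games (10) converge, and Problem (LQG-D) has the value*
$$
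V=\frac12\Big(\Gamma_1+\lim_{r\to\infty}\gamma_r\Big).\tag{13}
$$
*On every dyadic grid of step $\delta$, and for every $\varepsilon>(c_1+c_2)\delta/2$, each player has an $\varepsilon$-optimal sampled linear law.*

*Proof.* Fix the grid and put $\underline\gamma=\liminf\gamma_r$. This is finite, because $\Phi$ is bounded uniformly in $r$.

(i) *A limiting disclosure.* Choose a subsequence along which $\gamma_r\to\underline\gamma$ and
$$
(I+\Delta^2_r(t_j))^{-1}\to\mathsf S_j\qquad(0\le j<N)
$$
in the weak operator topology. This is possible because $\mathcal H$ is separable. The limits satisfy the hypotheses of Lemma 5.3. Let $\mathcal M$ be the resulting disclosure, with $\mathcal M_N=\mathcal M_{N-1}$.

(ii) *Simple replies suffice.* Let $m$ be a reply. We modify it three times, changing each $\Sigma_j(m)$ arbitrarily little.

First add $\epsilon\eta'$, where $\eta'\in(\mathcal N^1)^{nN}$ is standard normal and independent of $m$. The conditional variance of $f\in\mathcal H$ at stage $j$ becomes
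$$
\inf_\lambda\Big\{\operatorname{Var}\Big(f-\sum_{l\le j}\lambda_l^\top m_l\ \Big|\ \mathcal M_j\Big)+\epsilon^2|\lambda|^2\Big\}.
$$
This decreases to the original variance as $\epsilon\downarrow0$.

The $\mathcal N^1$-component of the reply now has nonsingular covariance, which bounds $\operatorname{Cov}(m\mid\mathcal M_j)$ from below. By the Gaussian conditioning formula, $\Sigma_j(m)$ is then continuous in the other components. So we may take the $\mathcal K_j$-component of $m_j$ in $(\mathcal E^1_{r_0}(t_j)+\mathcal M_j)^n$, with one $r_0$ for all $j$.

Finally, delete the summands that lie in $\mathcal M_j^n$. This changes no $\Sigma_j(m)$.

Thus $\gamma^+(\mathcal M)$ is the supremum over replies $m_j=\xi_j+\eta_j$ with $\xi_j\in\mathcal E^1_{r_0}(t_j)^n$ for some $r_0$, and with $\eta\in(\mathcal N^1)^{nN}$ of nonsingular covariance.

(iii) *The bound for a simple reply.* On $I_j$, let $\Delta(t)$ be the precision of $(m_1,\dots,m_j)$, with $\Delta=0$ on $I_0$. By (9), $\Delta$ is nondecreasing, and its range on $I_j$ lies in $\mathcal E_{r_0}^1(t_j)$. Hence $\Delta\in\mathscr D_r^1$ for all large $r$, and then $\Phi(\Delta,\Delta_r^2)\le\gamma_r$.

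Put $\Sigma^r(t)=[(I+\Delta(t)+\Delta_r^2(t))^{-1}]$. By Lemma 5.1,
$$
\Sigma^r(t_j)\to[\mathsf S_j*\Delta(t_j)]=\Sigma_j(m).
$$
The function $\Sigma^r$ is nonincreasing and lies between $0$ and $\operatorname{Cov}\theta$. Since $\Lambda\preceq\|F_2\|_\infty^2I$,
$$
\sum_{j<N}\operatorname{tr}(\Lambda_j\Sigma^r(t_j))-\Phi(\Delta,\Delta_r^2)
=\sum_{j<N}\int_{I_j}\operatorname{tr}\big(\Lambda(t)(\Sigma^r(t_j)-\Sigma^r(t))\big)dt\le c_2\delta .
$$
Passing to the limit and using (ii), we obtain $\gamma^+(\mathcal M)\le\underline\gamma+c_2\delta$.

(iv) *Conclusion.* By Proposition 6.2, Player 2 has a sampled linear law securing
$$
2J\le\Gamma_1+\liminf_r\gamma_r+(c_1+c_2)\delta+\epsilon .
$$
By symmetry, Player 1 has one securing
$$
2J\ge\Gamma_1+\limsup_r\gamma_r-(c_1+c_2)\delta-\epsilon .
$$
The lower value never exceeds the upper value. Letting $\delta,\epsilon\to0$ proves the convergence of $\gamma_r$ and (13). The same two bounds then give the last assertion. ∎

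Condition (II) of [22] reads $R_{22}\gg0$ and $R_{11}-R_{21}^\top R_{22}^{-1}R_{21}\ll0$. Under it, exchange the players and replace $J$ by $-J$. Theorem 6.3 then holds with Player 1 implicit and Player 2 explicit, and formula (13) is unchanged. If both conditions hold, both players therefore have implicit $\varepsilon$-optimal laws.

**Corollary 6.4.** *Suppose also that $\tilde y_1$ and $\tilde y_2$ are independent. Let $V^{(i)}$ be the value when only Player $i$ has an observation, and $V^{(0)}$ the value when neither has one. Then $V=V^{(1)}+V^{(2)}-V^{(0)}$.*

*Proof.* The operators $\Delta^1$ and $\Delta^2$ have orthogonal ranges. Hence $\Phi(\Delta^1,\Delta^2)=\Phi(\Delta^1,0)+\Phi(0,\Delta^2)-\Phi(0,0)$. Apply (13). ∎

## 7. Nested observations and a Riccati inequality

**Assumption (N).** $\mathcal H_t^2\subset\mathcal H_t^1$ for all $t$, and either $K_2K_2^\top\gg0$ or $d_2=0$.

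Write $H=H_2$ and $K=K_2$. Terms containing them are absent when $d_2=0$. Define
$$
\mathcal R(X)=AX+XA^\top+CC^\top-(XH^\top+CK^\top)(KK^\top)^{-1}(HX+KC^\top).
$$
Let $\mathscr S$ be the set of bounded left-continuous functions $X:[0,T]\to\mathbb S^n$ with
$$
X(0)=0,\qquad X\succeq X_1,\qquad X(t)-X(s)\preceq\int_s^t\mathcal R(X)\,d\tau\quad(s\le t).\tag{14}
$$
This set is convex, because $\mathcal R$ is concave. It contains $X_2$, which solves $\dot X_2=\mathcal R(X_2)$. Put
$$
\mathsf s=\sup_{X\in\mathscr S}\int_0^T\operatorname{tr}(MX)\,dt.
$$

For a Lipschitz function $\Pi\gg0$ and a bounded measurable $n\times d_2$ gain $L$, set
$$
A_L=A-LH,\qquad C_L=C-LK,\qquad \Xi=\dot\Pi+\Pi A_L+A_L^\top\Pi+M,
$$
$$
\Upsilon(\Pi,L)=\int_0^T\operatorname{tr}(\Xi X_1+C_L^\top\Pi C_L)\,dt .
$$
We call $(\Pi,L)$ a *certificate* if $\Xi\preceq0$ almost everywhere. It defines the implicit law
$$
\begin{aligned}
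u_2&=\psi_2(t,z),\qquad z(0)=a,\\
dz&=(Az+Bu+b)\,dt+L\big[dy_2^u-(Hz+h_2)\,dt\big]+\Pi^{-1}\Theta_1^\top\big[u_1-\varphi_1(t,z,u_2)\big]dt .
\end{aligned}\tag{15}
$$
The last term corrects the estimate whenever Player 1 departs from the predicted control. It is analyzed by a storage-function argument of the kind used in $H_\infty$ control [4].

**Lemma 7.1.** *Under (N), the law (15) of a certificate secures $2J\le\Gamma_0+\Upsilon(\Pi,L)$.*

*Proof.* Fix any law of Player 1, and put $e=x^u-z$ and $w=w_1(z,u)$. Then
$$
de=(A_Le-\Pi^{-1}D_1^\top w)\,dt+C_L\,dW,\qquad e(0)=0.
$$
The integrand in (4) is
$$
|D_2e|^2-|w-D_1e|^2=\langle Me,e\rangle+2\langle w,D_1e\rangle-|w|^2.
$$
Adding Itô's formula for $\langle\Pi e,e\rangle$ cancels the cross term:
$$
2J-\Gamma_0+\mathbb E\langle\Pi(T)e(T),e(T)\rangle=\mathbb E\int_0^T\big[\langle\Xi e,e\rangle-|w|^2+\operatorname{tr}(C_L^\top\Pi C_L)\big]dt .
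$$
By (N) and Lemma 3.2, both $z(t)$ and $\bar x^u(t)$ are $\mathcal F_t^1$-measurable. Hence $\mathbb E[ee^\top]\succeq X_1$. Since $\Xi\preceq0$ and $\Pi(T)\succeq0$, the claim follows. ∎

**Lemma 7.2.** *Under (N), $2V\ge\Gamma_0+\mathsf s$.*

*Proof.* Fix $X\in\mathscr S$ and a dyadic grid. We construct a disclosure of Player 1 with
$$
\mathcal H^2_{t_j}\subset\mathcal M_j,\qquad\operatorname{Cov}(\tilde x(t_j)\mid\mathcal M_j)=X(t_j).
$$
Start from $\mathcal M_0=\{0\}$, and suppose that $\mathcal M_j$ has been built. By the Kalman–Bucy theorem [15, Chapter 10], the covariance $X'(t)=\operatorname{Cov}(\tilde x(t)\mid\mathcal M_j,\mathcal H_t^2)$ solves $\dot X'=\mathcal R(X')$ for $t\ge t_j$, with $X'(t_j)=X(t_j)$.

Put $O=X'-X$ and $\mathsf A=A-(\tfrac12(X+X')H^\top+CK^\top)(KK^\top)^{-1}H$. Then $\mathcal R(X')-\mathcal R(X)=\mathsf AO+O\mathsf A^\top$. By (14),
$$
O(t)=\int_{t_j}^t(\mathsf AO+O\mathsf A^\top)\,ds+U(t),
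$$
where $U$ is nondecreasing and $U(t_j)=0$. Variation of constants gives $O\succeq0$.

Evaluate everything below at $t_{j+1}$. Let $\mathcal M'=\overline{\mathcal M_j+\mathcal H^2_{t_{j+1}}}$ and
$$
e=\mathbb E[\tilde x\mid\mathcal H^1_{t_{j+1}}]-\mathbb E[\tilde x\mid\mathcal M'].
$$
This vector is independent of $\mathcal M'$, and its covariance is $Z=X'-X_1\succeq O\succeq0$. Consequently $O-OZ^\dagger O\succeq0$. Take $\eta$ with this covariance, built from finitely many unused variables of $\zeta^1$, and set
$$
m=OZ^\dagger e+\eta.
$$
Then $m$ is independent of $\mathcal M'$, and $\operatorname{Cov}m=\operatorname{Cov}(\tilde x,m)=O$. So $\mathcal M_{j+1}=\mathcal M'+\operatorname{span}(m)$ leaves the error covariance $X'-O=X$. This completes the construction.

Since $\mathcal H^2_{t_j}\subset\mathcal M_j$, a reply of Player 2 adds only independent noise. Thus
$$
\gamma^-(\mathcal M)=\sum_{j<N}\operatorname{tr}(\Lambda_j\operatorname{Cov}(\theta\mid\mathcal M_j)).
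$$
By (6), left-continuity and dominated convergence, $\Gamma_1+\gamma^-(\mathcal M)\to\Gamma_0+\int_0^T\operatorname{tr}(MX)\,dt$ as $\delta\to0$. Apply Proposition 6.2. ∎

**Lemma 7.3.** *Under (N), for every $c>\mathsf s$ there is a certificate with $\Upsilon\le c$.*

*Proof.* (i) *A Lagrangian.* Use the variables $y=(\Pi,Y)$, where $Y=\Pi L$. Then $\Xi$ is affine in $y$, and
$$
\mathcal Q(\Pi,Y):=\int_0^T\operatorname{tr}(C_L^\top\Pi C_L)\,dt=\int_0^T\max_{E\in\mathbb R^{n\times d}}\operatorname{tr}\big[2E^\top(\Pi C-YK)-E^\top\Pi E\big]dt\tag{16}
$$
is convex. Let $X_0(t)=\operatorname{Cov}\tilde x(t)$, and define
$$
\mathcal X=\{X\in L^2(0,T;\mathbb S^n):X_1\preceq X\preceq X_0+I\},\qquad
\ell(X,y)=\int_0^T\operatorname{tr}(\Xi X)\,dt+\mathcal Q(\Pi,Y).
$$
At this stage no sign is imposed on $\Xi$.

(ii) *We have $\sup_X\inf_y\ell\le\mathsf s$.* For fixed $X$, choose $L=(XH^\top+CK^\top)(KK^\top)^{-1}$. Then
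$$
\ell=\int_0^T\operatorname{tr}(MX)\,dt+\int_0^T\operatorname{tr}\big(\dot\Pi X+\Pi\mathcal R(X)\big)dt .
$$
The last integral is linear in $\Pi$. If it is negative for some $\Pi\gg0$, then $\inf_y\ell=-\infty$. Otherwise it is nonnegative for every Lipschitz $\Pi\succeq0$, and $\inf_y\ell\le\int_0^T\operatorname{tr}(MX)\,dt$.

In the second case put $U(t)=\int_0^t\mathcal R(X)\,ds-X(t)$. Take $\Pi=\phi ff^\top$, where $f\in\mathbb R^n$ and $\phi\ge0$ is Lipschitz with $\phi(T)=0$. We get
$$
-\int_0^T\dot\phi\,\langle Uf,f\rangle\,dt\ge0 .
$$
Compactly supported $\phi$ show that $U$ has a nondecreasing version. Nonincreasing $\phi$ show that $U\succeq0$. Take the left-continuous version with $U(0)=0$, and modify $X$ accordingly on a null set.

The function $X_1$ is left-continuous, since $\tilde x$ is mean-square continuous and $\mathcal H_t^1=\overline{\bigcup_{s<t}\mathcal H_s^1}$ for $t>0$. Hence $X\succeq X_1$ everywhere, and $X\in\mathscr S$. This proves (ii).

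(iii) *Obtaining a certificate.* Lemma 2.1 gives $y=(\Pi,Y)$ with $\ell(\cdot,y)\le c$ on $\mathcal X$. Put
$$
Z=X_0+I-X_1\succeq I,\qquad\Xi'=Z^{-1/2}(Z^{1/2}\Xi Z^{1/2})_+Z^{-1/2},
$$
where $(\cdot)_+$ is the positive part. Then $\Xi'\succeq0$ and $\Xi'\succeq\Xi$.

Let $\mathsf E$ be the projection onto the positive eigenspaces of $Z^{1/2}\Xi Z^{1/2}$. Evaluating $\ell$ at $X=X_1+Z^{1/2}\mathsf EZ^{1/2}$ gives
$$
\int_0^T\operatorname{tr}(\Xi X_1+\Xi'Z)\,dt+\mathcal Q(\Pi,Y)\le c.\tag{17}
$$

Let $\Pi'\succeq0$ solve $\dot\Pi'+\Pi'A+A^\top\Pi'+\Xi'=0$ with $\Pi'(T)=0$. Replacing $(\Pi,Y)$ by $(\Pi+\Pi',Y)$ replaces $\Xi$ by $\Xi-\Xi'\preceq0$. So the new pair defines a certificate. By (16) and $\dot X_0=AX_0+X_0A^\top+CC^\top$,
$$
\mathcal Q(\Pi+\Pi',Y)-\mathcal Q(\Pi,Y)\le\int_0^T\operatorname{tr}(C^\top\Pi'C)\,dt=\int_0^T\operatorname{tr}(\Xi'X_0)\,dt .
$$
Since $X_0-X_1\preceq Z$, the cost $\Upsilon$ of this certificate is at most the left side of (17). ∎

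The three lemmas give $\mathsf s\le2V-\Gamma_0\le\inf\Upsilon\le\mathsf s$. We have proved the following.

**Theorem 7.4.** *Let Condition (I) and Assumptions (H) and (N) hold. Then*
$$
2V-\Gamma_0=\sup_{X\in\mathscr S}\int_0^T\operatorname{tr}(\Theta^\top R^{-1}\Theta X)\,dt=\inf_{\text{certificates}}\Upsilon(\Pi,L).
$$
*A certificate within $2\varepsilon$ of the infimum makes the nonrandomized $n$-dimensional law (15) $\varepsilon$-optimal for Player 2.*

If Player 2 is the better informed one, the same proofs apply with the indices exchanged and $M$ replaced by $-M$. The supremum of $\int\operatorname{tr}(MX)\,dt$ then becomes an infimum.

Let $V^{\rm c}$ be the value when both players observe $y_2$ only, which is the situation of [22]. Let $L_*=(X_2H^\top+CK^\top)(KK^\top)^{-1}$ be the Kalman gain, and let $\Pi_*$ solve
$$
\dot\Pi_*+\Pi_*A_{L_*}+A_{L_*}^\top\Pi_*+M=0,\qquad\Pi_*(T)=0 .
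$$

**Corollary 7.5.** *Under the hypotheses of Theorem 7.4, if $\Pi_*\succeq0$ on $[0,T]$, then $V=V^{\rm c}$. The converse holds when Player 1 knows the state ($X_1=0$) and $X_2(t)$ is positive definite for $t>0$.*

*Proof.* Since $X_2\in\mathscr S$, Proposition 4.2 and Theorem 7.4 give $V\ge V^{\rm c}$.

Suppose that $\Pi_*\succeq0$. Let $\Pi_0\gg0$ solve the equation for $\Pi_*$ with $M=0$ and terminal value $I$. Then $(\Pi_*+\epsilon\Pi_0,L_*)$ is a certificate with $\Xi=0$. As $\epsilon\to0$, its cost tends to
$$
\int_0^T\operatorname{tr}(C_{L_*}^\top\Pi_*C_{L_*})\,dt=\int_0^T\operatorname{tr}(MX_2)\,dt.
$$
The equality follows by differentiating $\operatorname{tr}(\Pi_*X_2)$. Thus $V=V^{\rm c}$.

For the converse, suppose that $\Pi_*\succeq0$ fails. By continuity, $\langle\Pi_*(s)f,f\rangle<0$ for some $s\in(0,T)$ and some $f$. Let $X^\epsilon=X_2$ on $[0,s]$. After $s$, let $X^\epsilon$ solve $\dot X=\mathcal R(X)$ starting from $X_2(s)-\epsilon ff^\top$. For small $\epsilon$ this starting matrix is positive semidefinite, so $X^\epsilon\in\mathscr S$. Linearizing the Riccati equation gives
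$$
\int_0^T\operatorname{tr}\big(M(X^\epsilon-X_2)\big)dt=-\epsilon\langle\Pi_*(s)f,f\rangle+O(\epsilon^2).
$$
This is positive for small $\epsilon$, so $V>V^{\rm c}$. ∎

## 8. Application to a duopoly problem

### 8.1. Formulation

Let $x$ be the gap between the cash balances of two firms. Firm 1 wants to widen the gap and Firm 2 wants to close it. Each firm sees both controls and its own shock:
$$
dx=(\beta_1u_1+\beta_2u_2)\,dt+\sigma_1dW_1+\sigma_2dW_2,\qquad x(0)=a,\qquad y_i=W_i,
$$
$$
J=\frac12\mathbb E\Big[x(T)^2+\int_0^T(u_2^2-u_1^2)\,dt\Big].
$$
The $\beta_i$ are bounded measurable functions and the $\sigma_i$ are constants. Conditions (I) and (II) hold, and
$$
P(t)=\Big(1+\int_t^T(\beta_2^2-\beta_1^2)\,ds\Big)^{-1}.
$$
We assume that the bracket is positive on $[0,T]$, which is Assumption (H). Then
$$
M=\dot P,\qquad\Gamma_0=P(0)a^2+(\sigma_1^2+\sigma_2^2)\int_0^TP\,dt.
$$

### 8.2. Solution

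**Proposition 8.1.** *The value of the duopoly problem satisfies*
$$
2V=P(0)a^2+\sigma_1^2\int_0^T\max_{[s,T]}P\,ds+\sigma_2^2\int_0^T\min_{[s,T]}P\,ds .
$$

*Proof.* We first compute $V^{(1)}$. In that game $X_1(t)=\sigma_2^2t$ and $\mathcal R=\sigma_1^2+\sigma_2^2$. Let $P^+(s)=\max_{[s,T]}P$, and let $\tau(s)$ be the first maximizer.

The function $\Pi=P^+-P+\epsilon$ is a certificate, since $\Xi=\dot P^+\le0$. The function
$$
X(t)=\sigma_2^2t+\sigma_1^2\operatorname{Leb}\{s\in[0,t]:\tau(s)\ge t\}
$$
belongs to $\mathscr S$. By integration by parts and Fubini's theorem, both $\Gamma_0+\lim_{\epsilon\to0}\Upsilon$ and $\Gamma_0+\int_0^T\dot PX\,dt$ equal
$$
P(0)a^2+\sigma_2^2T+\sigma_1^2\int_0^TP^+ds .
$$
By Theorem 7.4, this is $2V^{(1)}$. The symmetric computation gives
$$
2V^{(2)}=P(0)a^2+\sigma_1^2T+\sigma_2^2\int_0^T\min_{[s,T]}P\,ds.
$$
Proposition 4.2 gives $2V^{(0)}=P(0)a^2+(\sigma_1^2+\sigma_2^2)T$. Apply Corollary 6.4. ∎

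In the optimal disclosure, Firm 1 conceals each shock until $P$ reaches its future maximum. Firm 2 waits for the future minimum. This is a version, for a continuous flow of information, of Hexner's revelation time [14].

### 8.3. Absence of an exact saddle point

**Proposition 8.2.** *If $\beta_1=\beta_2=\sigma_1=1$ and $\sigma_2=0$, no implicit law of Player 2 is $0$-optimal.*

*Proof.* Here $P\equiv1$ and $2V=\Gamma_0$. Also $v_1=u_1-\bar x^u$ and $v_2=u_2+\bar x^u$. By (4),
$$
2(J-V)=\mathbb E\int_0^T\big(v_2^2+2v_2W_1-v_1^2+2v_1W_1\big)dt.\tag{18}
$$
Fix an implicit law of Player 2, and take $s=T-\delta$ in the last interval of its partition. Let $u^\circ$ be the outcome when Player 1 uses $v_1=0$. By Lemma 3.2, $u^\circ$ is independent of $W_1$.

Let $u$ be the outcome when Player 1 uses $v_1=W_1(s)\mathbf 1_{[s,T]}$. The two outcomes agree on $[0,s]$. On $[s,T]$, property (c) gives
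$$
|u-u^\circ|(t)\le|W_1(s)|+\lambda'\|u-u^\circ\|_t.
$$
For small $\delta$ it follows that $\|u-u^\circ\|_T\le2\sqrt\delta\,|W_1(s)|$. Hence $|v_2-v_2^\circ|\le\lambda''\sqrt\delta\,|W_1(s)|$ on $[s,T]$. The constants $\lambda',\lambda''$ do not depend on $\delta$.

Since $\mathbb E[v_2^\circ W_1]=0$, the right side of (18) is at least $\delta(T-\delta)-O(\delta^{3/2})$. This is positive for small $\delta$. ∎

## 9. Conclusion and further work

With observed controls, and under the sign and Riccati hypotheses of [22], the feedback maps $\varphi_1,\psi_2$ remain $\varepsilon$-optimal for different observation equations once they are applied to suitable linear estimates. Under Assumption (N), the less informed player's estimate is the explicit filter (15). For general observations, the coefficients in (11) come from a compactness argument, and we give no rate for the convergence of $\gamma_r$. Whether filters of fixed dimension suffice in that case is left open.
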